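\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cx}{\ge_{\mathrm{cx}}}

\title{The Optimal Pruning Mask:\\
Sparse Network Trainability via Joint Depth and Width Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning masks of equal sparsity can train very differently, and it has not been known which mask is best. The Graphon Neural Tangent Kernel (Graphon NTK) cannot settle this, because it is the same for all regular masks. We let depth grow with width and solve the mask design problem for gradient flow in randomly initialised ReLU networks. We optimise over \emph{all} masks of width $n$ with at most $k$ inputs per neuron, and over all initial variances. The largest depth at which gradient norms still follow the Graphon NTK has order $\log n$ for $k\le4$, $n^{0.4497\ldots}$ for $k=5$, $n/\log n$ for $k=6$, and $n$ for $k\ge7$. For $k\ge6$ we find the exact optimal gradient law, simultaneously for all convex Lipschitz criteria. In particular, for $k\ge7$ the best mask matches a dense network of width $n(k-6)/(k-1)$. Any regular mask becomes optimal when its layers are randomly shuffled, whereas repeating a vertex-transitive Ramanujan graph of large girth wastes exactly one input per neuron. Well below the critical depth, gradient descent in the lazy regime fits linearly independent data. Well above it, gradient descent stalls for every mask.
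\end{abstract}

\section{Introduction}

Pruning makes neural networks cheaper, but sparse networks are often hard to train from scratch. The difficulty is commonly traced to poor gradient flow at initialisation \cite{lee,evci}, and it varies between masks of the same sparsity. Proposed structures include expander and Ramanujan graphs \cite{prabhu,hoang}, butterfly patterns \cite{dao}, shuffled blocks \cite{shuffle} and plain random masks \cite{liu}. To our knowledge, there is no theorem that says how good a deep mask can be, or which of these structures reach the limit.

Pham et al.\ \cite{pham} proposed to compare masks through their graphon limits and the resulting Graphon NTK. They asked why some sparse structures are more trainable than others, and suggested optimising the structure directly. There is an obstacle to doing so with the kernel alone. If all neurons have the same degrees, the kernel recursion does not depend on position, and it returns a multiple of the dense NTK. A union of disconnected narrow networks then receives the same kernel as an expander.

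What separates these masks is the depth up to which the kernel describes them. For dense networks this depth is proportional to the width \cite{hanin,hn}. Far beyond it, the mean squared gradient is carried by rare initialisations, and the typical gradient is exponentially small. We determine the largest such depth over all masks. Informally:
\begin{center}
\textit{With at most four inputs per neuron, every mask loses its gradients at logarithmic depth. Five inputs allow polynomial depth, and seven allow linear depth. Shuffled regular masks reach the limit in every case.}
\end{center}

The contributions of this paper are the following.
\begin{itemize}
\item For every mask, we identify the exact law of the gradient norm in each layer (Proposition~\ref{prop:law}).
\item We find the optimal depth scale for every fan-in, with a bound valid for all masks and a matching construction (Theorem~\ref{thm:main}). The leading constant is exact for every $k\ne5$.
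\item We compute how far repeated Ramanujan graphs and graphon-structured networks fall short of the optimum (Propositions~\ref{prop:ram} and~\ref{prop:graphon}).
\item We show that the same scale separates success from failure of gradient descent, up to a logarithmic factor (Theorem~\ref{thm:train}).
\end{itemize}

Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and notation. Section~\ref{sec:paths} gives the gradient law, Section~\ref{sec:opt} the optimal masks, and Section~\ref{sec:train} the consequences for training. All proofs are in the appendices.

\section{Related work}\label{sec:related}

\noindent{\bf Neural network pruning.}
Signal propagation in pruned networks has been studied through mean-field theory \cite{lee,hayou}. Lasby et al.\ \cite{lasby} compare the variance of the output norm of one layer under three random mask models, including constant fan-in. The expander proposals \cite{prabhu,hoang} rest on connectivity arguments and experiments. We optimise over all masks, at depths where the interaction between layers is decisive.

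\medskip\noindent{\bf Graphons and neural tangent kernels.}
The NTK \cite{jacot} of a randomly pruned network was found in \cite{yang} and extended to graphon structure in \cite{pham}. Convergence of masks to graphons was proved for factorised saliency scores in \cite{pham2}. These limits keep the depth fixed. Hanin and Nica \cite{hn} proved that gradients of dense ReLU networks are log-normal when depth and width are proportional. This is the closest earlier theorem, and it corresponds to $k=n$ below. We also borrow their sign-flipping argument.

\medskip\noindent{\bf Directed polymers.}
An analogy between gradients and polymers on the complete graph is noted in \cite{hn}. Polymers on general infinite graphs are studied in \cite{csz}. On a tree, the entropy and moment thresholds behind our four regimes are due to Kahane and Peyri\`ere \cite{kp}. Cook and Derrida \cite{cd} used trees to study products of sparse random matrices. The scales $n^{\alpha-1}$, $n/\log n$ and $n$ also occur in population models with heavy-tailed offspring \cite{schweinsberg}. Comparing a polymer with a tree is a known idea \cite{cv}, and our Lemma~\ref{lem:tree} uses the convex comparison of associated sums \cite{ddr}. A direct comparison with a tree, however, discards the width. Our main new step keeps the width and the fan-in together, with no loss in the constant and no assumption on the mask.

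\section{Preliminaries}\label{sec:prelim}

\subsection{Network structure and neural tangent kernel}

The layers are $V_0$ (of size $d$), $V_1,\dots,V_L$ (each of size $n$) and $V_{L+1}=\{o\}$. Each pair $u\in V_{l-1}$, $v\in V_l$ has a variance $A_{vu}\ge0$, and $A_{vu}=0$ means that the connection is pruned. We call $A$ a \emph{mask}. This covers binary masks with any rescaling, as well as the graphon-modulated variances of \cite{pham}. The network is
\[
z_v=\sum_{u}\sqrt{A_{vu}}\,w_{vu}h_u,\qquad h_v=\sqrt2\,(z_v)_+,\qquad f(x;w)=z_o,
\]
with $h_u=x_u$ on $V_0$. There is one parameter $w_{vu}$ for each kept connection. The parameters are initialised as independent standard Gaussians, independently of $A$. The NTK is $\Theta=\sum_{l=1}^{L+1}\Theta^{(l)}$, where $\Theta^{(l)}(x,x')=\langle\nabla_lf(x),\nabla_lf(x')\rangle$ and $\nabla_l$ is the gradient in the weights entering $V_l$.

Let $\cM(n,k)$, for $1\le k\le n$, be the class of masks in which each neuron of $V_2,\dots,V_L$ keeps at most $k$ inputs. The fan-outs, the variances and the first and last layers are unrestricted. Neurons may be left unused, and the mask may depend on the data.

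\subsection{Convex order and notation}

We write $X\cx Y$ if $\E\psi(X)\ge\E\psi(Y)$ for all convex $\psi$. For equal means, this is equivalent to $\E(X-a)_+\ge\E(Y-a)_+$ for all $a$. With $g$ standard Gaussian, put
\[
\Lambda_\tau=e^{\sqrt\tau g-\tau/2},\qquad \xi=2g_+^2,\qquad
\Phi(p)=\log\E\xi^p=\log\frac{4^p\,\Gamma(p+\frac12)}{2\sqrt\pi}\quad(p>0).
\]
Then $\E\xi=1$ and $\E\xi^2=6$. With $\gamma_E$ denoting Euler's constant,
\[
\Phi'(1)=2-\gamma_E\in(\log4,\log5),\qquad
h:=\Phi'(2)-\log6=\tfrac83-\gamma_E-\log6\approx0.2977 .
\]
For $k\in\{5,6\}$, let $\alpha_k$ be the root of $\E\xi^\alpha=k^{\alpha-1}$ that exceeds $1$. Thus $\alpha_5\approx1.4497$ and $\alpha_6=2$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Path measures and sparse neural networks}\label{sec:paths}

Fix an input $x$. A path $\gamma=(\gamma_1,\dots,\gamma_L)$ picks one neuron in each hidden layer. Define
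\[
\mu(\gamma)=\frac1{q(x)}\,A_{o\gamma_L}\prod_{l=2}^LA_{\gamma_l\gamma_{l-1}}\sum_{j\in V_0}A_{\gamma_1j}x_j^2 ,
\]
where $q(x)$ makes $\mu$ a probability measure. We always assume $q(x)>0$. Give each hidden neuron an independent copy $\xi_v$ of $\xi$. The \emph{partition function} of $\mu$ is
\[
Z=\sum_\gamma\mu(\gamma)\prod_{l=1}^L\xi_{\gamma_l},\qquad \E Z=1 .
\]

\begin{proposition}[Gradient law]\label{prop:law}
For every mask and every layer $1\le l\le L+1$, the ratio $\Theta^{(l)}(x,x)/q(x)$ has the same law as $Z$.
\end{proposition}

\begin{remark}
The number $q(x)$ is the integral of the product of the layers' step graphons along a path. It is the layer-$l$ term of the Graphon NTK at $(x,x)$, once gradients are restricted to kept weights. (This restriction inserts a factor $\cW^{(l)}$ into the formula of \cite{pham}.) So $Z$ describes the ratio of the true squared gradient norm to its graphon prediction.
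\end{remark}

\section{Optimal masks}\label{sec:opt}

\subsection{The optimal depth scale}

In all explicit examples the first and last layers are dense, with variances $1/d$ and $1/n$. A \emph{shuffled regular mask} has hidden variance matrices $B^{(l)}\Pi^{(l)}/k$ for $2\le l\le L$. Here $B^{(l)}$ is any $0/1$ matrix with all row and column sums equal to $k$, and the $\Pi^{(l)}$ are independent uniform permutation matrices. Expectations include the permutations unless stated otherwise. Define
\[
\ell=\ell_k(n)=
\begin{cases}
\dfrac{\log n}{2-\gamma_E-\log k}, & k\le4,\\[2mm]
n^{\alpha_5-1}, & k=5,\\[1mm]
\dfrac{6h}{25}\,\dfrac n{\log n}, & k=6,\\[3mm]
\dfrac{k-6}{5(k-1)}\,n, & k\ge7 .
\end{cases}
\]

\begin{theorem}[Optimal mask]\label{thm:main}
There are absolute constants $c>0$ and $n_0$ such that the following holds.
\begin{enumerate}
\item[(a)] For all $n\ge n_0$, all $k$ and $L$, every mask in $\cM(n,k)$ and every input,
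\[
\E\sqrt Z\le2e^{-cL/\ell}.
\]
\end{enumerate}
Now let $n\to\infty$ and $L/\ell\to\tau\in[0,\infty)$, where either $k\le6$ is fixed or $7\le k=k(n)\le n$.
\begin{enumerate}
\item[(b)] If $\tau=0$, then $\E|Z-1|\to0$ for shuffled regular masks.
\item[(c)] If $k\ge6$ and $\tau>0$, then for every convex Lipschitz $\psi:[0,\infty)\to\mathbb R$,
\[
\inf_{A\in\cM(n,k),\,x}\E\psi(Z)\longrightarrow\E\psi(\Lambda_\tau).
\]
Shuffled regular masks attain this limit: $Z\to\Lambda_\tau$ in law, and $\E[\psi(Z)\mid A]\to\E\psi(\Lambda_\tau)$ in probability.
\item[(d)] Let $k\le4$. If $\tau<1$, then $\E|Z-1|\to0$ for shuffled regular masks. If $\tau>1$, then $Z\to0$ in probability for every sequence of masks in $\cM(n,k)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The regimes have a simple origin. Two paths that meet stay together at the next step with probability at least $1/k$, and each shared neuron multiplies the second moment by $6$. The resulting series $\sum_t(6/k)^t$ converges exactly when $k\ge7$. For $k=5,6$ it must be cut off at the point where a single path segment carries as much signal as a whole layer. For $k\le4$ the path entropy per layer, at most $\log k$, is below $\E\xi\log\xi$.
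\end{remark}

\begin{remark}
No invariant of the individual layers determines the depth scale. Take every $B^{(l)}$ block diagonal, with $k\times k$ blocks. Without shuffling, $Z$ averages $n/k$ products of $L$ independent copies of $\bar\xi$, the mean of $k$ copies of $\xi$. By the central limit theorem, $1-\E\bar\xi^{1/2}=\frac12\E(\bar\xi^{1/2}-1)^2\ge c/k$. Hence $\E\sqrt Z\le\sqrt n\,e^{-cL/k}$, and gradients vanish by depth $O(k\log n)$. With shuffling, the same mask is optimal. The two networks have isomorphic layers and the same Graphon NTK.
\end{remark}

\begin{remark}
Fix a large budget $b=nk$ of weights per hidden layer. For $k\ge7$ we have $\ell=b(k-6)/(5k(k-1))$. This is largest at $k=11$ and $k=12$, where $\ell=b/110$. A dense network with the same budget has $\ell\sim\sqrt b/5$.
\end{remark}

\subsection{Butterfly and Ramanujan masks}

For $n=k^m$, label the neurons by words in $[k]^m$. The \emph{butterfly mask} joins two words in layers $l-1$ and $l$, with variance $1/k$, when they agree outside position $l\bmod m$.

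\begin{proposition}\label{prop:ram}
Let $n\to\infty$ and $0<\tau<\infty$.
\begin{enumerate}
\item[(a)] If $k\ge7$ and $L/\ell_k(n)\to\tau$, the butterfly mask has $Z\to\Lambda_\tau$ in law.
\item[(b)] Fix $k\ge8$. Let every hidden variance matrix be the random walk matrix of the same undirected, vertex-transitive, $k$-regular graph. Assume that its girth tends to infinity and that all eigenvalues but one are bounded away from $\pm1$. If $L/\ell_{k-1}(n)\to\tau$, then $Z\to\Lambda_\tau$ in law.
\end{enumerate}
\end{proposition}

Part (b) covers the non-bipartite Ramanujan graphs of \cite{lps}. Repeating such a graph is exactly as good as an optimal mask with one input fewer. Thus the Ramanujan property of each layer is not sufficient for optimality. It is not necessary either, since butterfly layers are disconnected when $m\ge2$.

\subsection{Networks with graphon structure}

\begin{proposition}\label{prop:graphon}
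Let $\cW:[0,1]^2\to(0,1]$ be continuous, and let every hidden variance matrix be $A_{ij}=\cW(i/n,j/n)/n$. Let $\varphi,\varphi^*$ be the positive right and left Perron eigenfunctions of $\cW$, with $\int\varphi\varphi^*=1$. If $L/n\to t\in(0,\infty)$, then $Z\to\Lambda_\tau$ in law, where
\[
\tau=5t\int_0^1(\varphi\varphi^*)^2 .
\]
\end{proposition}

The effective width is therefore $n/\int(\varphi\varphi^*)^2\le n$. Equality holds exactly when paths visit all positions equally often, as they do for the constant graphon of Random Pruning.

\section{Training dynamics}\label{sec:train}

Take inputs $x_1,\dots,x_N$, scaled so that $q(x_a)=1$, and labels $y\in\mathbb R^N$ with $|y|=1$. Let $s$ be the number of kept weights and $w_0$ the initialisation. As in \cite{cob}, we train the centred model $F_a(w)=\beta\,(f(x_a;w)-f(x_a;w_0))$ with an output scale $\beta>0$. Let $w_t$ be gradient descent on $\frac12|F(w)-y|^2$ with step size $\eta$.

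\begin{theorem}[Trainability]\label{thm:train}
Fix $N$ and $\varepsilon,\lambda\in(0,1)$.
\begin{enumerate}
\item[(a)] Take shuffled regular masks with $L=o(\ell)$, and suppose $(x_a\cdot x_b/d)_{a,b}\succeq\lambda I$. Put $K=N(L+1)/\varepsilon$, and choose $\beta\ge192Ns^4K^{3/2}/(\varepsilon\lambda^2)$ and $\eta=1/(K\beta^2)$. For large $n$, with probability at least $1-3\varepsilon$,
\[
|F(w_t)-y|\le\bigl(1-\lambda/(4K)\bigr)^t\quad\text{for all }t.
\]
\item[(b)] Take any mask in $\cM(n,k)$ with $n\ge n_0$, and any $\beta,\eta,T$ satisfying
\[
\beta(1+\eta T)\le\frac{\varepsilon^2}{16N^2s^5}\,e^{cL/\ell},
\]
with $c$ as in Theorem~\ref{thm:main}. With probability at least $1-2\varepsilon$, we have $|F(w_t)-y|\ge1-\varepsilon$ for all $t\le T$.
\end{enumerate}
\end{theorem}

When $L\ll\ell$, polynomial hyperparameters suffice. When $L\gg\ell\log s$, no mask in $\cM(n,k)$ can be trained with an output scale, step size and running time that are polynomial in $s$.

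\section{Conclusion}

The Graphon NTK records the total weight of the paths in a mask. The depth at which it fails depends on how those paths intersect. We have found the best possible depth at each width and fan-in, and a simple rule that attains it: give all neurons the same degrees, and shuffle between layers.

\section{Limitations and future research directions}

\textbf{Five inputs per neuron.} For $k=5$ we obtain the order of the optimal depth, but neither its constant nor the limit law.

\textbf{Scope of the model.} The networks are bias-free ReLU networks with Gaussian weights drawn independently of the mask. Masks correlated with the initial weights, such as lottery tickets, are not covered. Neither are residual connections or normalisation layers.

\textbf{Beyond gradient norms.} We do not identify the off-diagonal entries of the kernel at large depth, and we make no claim about generalisation. Theorem~\ref{thm:train}(a) concerns lazy training. Theorem~\ref{thm:train}(b) does not rule out optimisers that normalise exponentially small gradients.

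\appendix

\section{Details on the gradient law (proof of Proposition~\ref{prop:law})}\label{app:law}

\paragraph{Last layer.}
Given the earlier layers, the pre-activations in a layer are independent centred Gaussians with variances $\sum_uA_{vu}h_u^2$. Hence $h_v^2=\xi_v\sum_uA_{vu}h_u^2$ with independent copies $\xi_v$ of $\xi$, where we use a fresh copy if the variance is zero. Iterating gives $\Theta^{(L+1)}(x,x)=\sum_vA_{ov}h_v^2=q(x)Z$.

\paragraph{Removing the signs.}
Following \cite{hn}, let $w'$ be standard Gaussian weights, and let $b_v$ be independent fair bits on the hidden neurons. For fixed bits, define multi-affine polynomials in $w'$ by
\[
p_v=\sum_j\sqrt{A_{vj}}\,w'_{vj}x_j\quad(v\in V_1),\qquad
p_v=\sum_u\sqrt{2A_{vu}}\,w'_{vu}b_up_u\quad(v\in V_l,\ l\ge2).
\]
Put $\sigma_v=(2b_v-1)\operatorname{sign}p_v(w')$ on hidden neurons, with $\operatorname{sign}0=1$. Put $\sigma_v=1$ on the input and output. Set $w_{vu}=\sigma_v\sigma_uw'_{vu}$.

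Given the lower layers, the signs in a hidden layer are independent, fair and independent of the weights $w'$ entering it. Hence $w$ is standard Gaussian. Induction over layers gives $z_v(w)=\sigma_vp_v(w')$ and $h_v=\sqrt2\,b_v\sigma_vp_v(w')$. With the signs frozen, the same induction gives
\begin{equation}\label{eq:poly}
f(x;w+\Delta)=p_o(w'+\Delta'),\qquad \Delta'_{vu}=\sigma_v\sigma_u\Delta_{vu},
\end{equation}
as long as each hidden $p_v$ that is not the zero polynomial keeps its strict sign. Almost surely this holds for all small $\Delta$.

\paragraph{Other layers.}
By \eqref{eq:poly}, $\Theta^{(l)}(x,x)=|\nabla_lp_o|^2$. The polynomial $p_o$ is a linear form in the layer-$l$ weights, and its coefficient vector $\nabla_lp_o$ is independent of them. Therefore $\E e^{itf(x)}=\E e^{-t^2\Theta^{(l)}(x,x)/2}$ for all $l$ and $t$. So all the $\Theta^{(l)}(x,x)$ have the same Laplace transform, and hence the same law. \qed

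\section{Details on the bounds for all masks (proof of Theorem~\ref{thm:main}, first half)}

\subsection{Blocks of layers}\label{app:blocks}

Call a probability measure on paths through $r$ layers of size $n$ \emph{admissible} if it has the form
\[
\nu(\gamma)=\mathrm{top}(\gamma_r)\prod_{l=2}^rA_{\gamma_l\gamma_{l-1}}\;\mathrm{bot}(\gamma_1),
\]
where all factors are nonnegative and each row of $A$ has at most $k$ nonzero entries. Read from top to bottom, $\nu$ is a Markov chain in which each state has at most $k$ successors.

Let $Z_l=\sum_\gamma\mu(\gamma)\prod_{j\le l}\xi_{\gamma_j}$. This is a martingale with $Z_0=1$ and $Z_L=Z$. Condition on the variables $\xi$ in layers $1,\dots,l$, and sum out the path coordinates outside $l+1,\dots,l+r$. This shows that
\begin{equation}\label{eq:block}
Z_{l+r}=Z_l\,Y,
\end{equation}
where $Y$ is, conditionally, the partition function of an admissible measure on $r$ layers. If $Z_l=0$, any admissible measure will do. It therefore suffices to prove bounds for one block that are uniform over admissible measures.

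Fix an admissible $\nu$, and let $Y_0,\dots,Y_r=Y$ be its martingale. For $v$ in layer $t+1$, set
\[
\pi_v=\nu(\gamma_{t+1}=v),\qquad
X_v=\sum_\gamma\nu(\gamma\mid\gamma_{t+1}=v)\prod_{j\le t}\xi_{\gamma_j},\qquad m_v=\pi_vX_v,
\]
with $m_v=0$ if $\pi_v=0$. Summing over $v$ in layer $t+1$,
\begin{equation}\label{eq:incr}
Y_t=\sum_vm_v,\qquad Y_{t+1}-Y_t=\sum_vm_v(\xi_v-1).
\end{equation}

\subsection{Comparison with a tree}

Let $W_0=1$ and $W_t=\frac1k\sum_{i=1}^k\xi_iW_{t-1}^{(i)}$ in law, with independent copies on the right. This is the partition function of the $k$-ary tree. It can be realised as a martingale in $t$, so it increases in convex order. Also
\begin{equation}\label{eq:W}
\E W_t^2=\frac{k-1}k+\frac6k\,\E W_{t-1}^2,\qquad \E W_t^4\le(\E\xi^4)^t,
\end{equation}
where the second bound is Jensen's inequality over paths.

\begin{lemma}\label{lem:tree}
If $v$ is in layer $t+1$ and $\pi_v>0$, then $X_v\cx W_t$.
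\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being trivial. By the Markov property, $X_v=\sum_uP(v,u)\xi_uX_u$, where $P$ is the transition matrix and the sum has at most $k$ terms. Each term is a nondecreasing function of the independent variables $\xi$.

For two such functions $R$ and $S$, Harris's inequality (increasing events are positively correlated) gives
\[
\E(R+S-a)_+=\int_{\mathbb R}\Pb(R>y,\ S>a-y)\,dy\ge\int_{\mathbb R}\Pb(R>y)\,\Pb(S>a-y)\,dy .
\]
So making $R$ and $S$ independent decreases $R+S$ in convex order. Convex order is preserved by adding or multiplying by independent nonnegative variables. Separating the terms one at a time and using the induction hypothesis gives $X_v\cx\sum_uP(v,u)\xi_uW^{(u)}_{t-1}$, with independent terms. Pad the coefficients with zeros to length $k$ and average over their permutations. By Jensen's inequality, the last sum dominates $W_t$.
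\end{proof}

\subsection{Fluctuation of one block}

A lower bound on the variance would not suffice, since it could come from rare large values. We use the Huber function instead:
\[
H_\delta(y)=y^2\ \text{ if }|y|\le\delta,\qquad H_\delta(y)=2\delta|y|-\delta^2\ \text{ otherwise}.
\]
It is convex, and $y^2-y^4/\delta^2\le H_\delta(y)\le\min(y^2,2\delta|y|)$.

\begin{lemma}\label{lem:huber}
There is an absolute constant $C$ such that, for $0<\delta\le1$, $\kappa>0$ and every admissible measure on $r$ layers,
\[
\bigl(1+Cr\kappa/\delta^2\bigr)\,\E H_\delta(Y-1)\ge5\bigl(1-C\kappa/\delta^2\bigr)\sum_v\E H_\kappa(m_v),
\]
where $v$ ranges over all $r$ layers.
\end{lemma}

\begin{proof}
We may assume $C\kappa<\delta^2$. Write $D=\E H_\delta(Y-1)$ and $G_t=\{|Y_t-1|\le\delta/2\}$. Let $Q_t$ be the sum of $H_\kappa(m_v)$ over layer $t+1$. By \eqref{eq:incr}, $Q_t\le2\kappa Y_t$.

Comparing second derivatives shows that
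\[
H_\delta(y+z)\ge H_\delta(y)+H_\delta'(y)z+\mathbf 1_{\{|y|\le\delta/2\}}H_{\delta/2}(z).
\]
Summing along the martingale gives $D\ge\sum_{t<r}\E[H_{\delta/2}(Y_{t+1}-Y_t);G_t]$.

Condition on layers $1,\dots,t$. The quantity $\E H_{\delta/2}(\sum_va_v(\xi_v-1))$ is convex in each $a_v$, and by Jensen's inequality it is smallest at $a_v=0$. So it does not increase when we replace $a_v=m_v$ by $a_v=H_\kappa(m_v)^{1/2}\le m_v$. The new sum has variance $5Q_t$ and fourth moment at most $CQ_t^2$. On $G_t$ we have $Q_t\le3\kappa$. Hence
\[
D\ge5(1-C\kappa/\delta^2)\sum_{t<r}\E[Q_t;G_t].
\]
If $|y-1|>\delta/2$, then $y\le3|y-1|/\delta\le6H_\delta(y-1)/\delta^2$. Therefore
\[
\E[Q_t;G_t^c]\le12\kappa\delta^{-2}\,\E H_\delta(Y_t-1)\le12\kappa\delta^{-2}D .
\]
The last two displays prove the lemma.
\end{proof}

From now on put $r=\lfloor\log^2n\rfloor$, $\kappa=\log^{-3}n$ and $M=\kappa n$.

\begin{lemma}\label{lem:rate}
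Let $k\ge6$ and fix $\delta\in(0,1]$. Uniformly over $k$ and over admissible measures on $r$ layers,
$\E H_\delta(Y-1)\ge(1-o(1))\,r/\ell$.
\end{lemma}

\begin{proof}
In layer $t+1$, the $n$ numbers $\pi_v$ sum to one. Lemma~\ref{lem:tree} and Jensen's inequality give
\[
\sum_v\E H_\kappa(m_v)\ge\sum_v\E H_\kappa(\pi_vW_t)\ge n\,\E H_\kappa(W_t/n)=\frac1n\,\E H_M(W_t).
\]
The right side increases with $t$, and $r\kappa\to0$. So for any $t=o(r)$, Lemma~\ref{lem:huber} gives
\begin{equation}\label{eq:rate}
\E H_\delta(Y-1)\ge(1-o(1))\,\frac{5r}n\,\E H_M(W_t).
\end{equation}

\emph{Case $k\ge7$.} For fixed $t$, \eqref{eq:W} gives
\[
\E H_M(W_t)\ge\frac{k-1}{k-6}-5\Bigl(\frac67\Bigr)^t-\frac{(\E\xi^4)^t}{M^2}.
\]
Let $n\to\infty$ and then $t\to\infty$.

\emph{Case $k=6$.} Now $\E W_t^2=1+5t/6$. Fix $\varepsilon\in(0,1)$ and take $t=\lfloor(1-\varepsilon)h^{-1}\log n\rfloor$. Let $p=2+a$ with $0<a\le1$. As in \cite{kp}, apply $(\sum_iy_i)^p\le(\sum_iy_i^{p/3})^3$ to the recursion for $W_j$. The off-diagonal terms involve only moments of order at most $2$, so
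\[
\E W_j^p\le\theta\,\E W_{j-1}^p+Cj,\qquad \theta=6^{1-p}\,\E\xi^p=e^{ah+O(a^2)}\ge1 .
\]
For a small fixed $a$, this yields $\E W_t^p\le C(1+t)^2n^{a(1-\varepsilon/2)}=o(M^a)$. Therefore
\[
\E H_M(W_t)\ge\E W_t^2-M^{-a}\,\E W_t^p\ge5t/6
\]
for large $n$. Insert this in \eqref{eq:rate} and let $\varepsilon\to0$.
\end{proof}

\subsection{Combining the blocks}

The next lemma is a one-sided form of Lindeberg's replacement argument.

\begin{lemma}\label{lem:lind}
Let $\tau>0$ and $J\to\infty$. Let $Y^{(1)},\dots,Y^{(J)}$ be adapted, nonnegative and of conditional mean one. Suppose that for each fixed $\delta\in(0,1]$,
\[
\E[H_\delta(Y^{(j)}-1)\mid\text{past}]\ge(\tau-o(1))/J,
\]
with a deterministic error that is uniform in $j$. Then $\liminf\E\psi(\prod_jY^{(j)})\ge\E\psi(\Lambda_\tau)$ for every convex Lipschitz $\psi$.
\end{lemma}

\begin{proof}
Up to an affine term, $\psi$ is a positive mixture of functions $(z-a)_+$ with $a>0$. By Fatou's lemma and uniform approximation, we may assume that $\psi$ is smooth and that $\psi''$ has compact support in $(0,\infty)$.

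Put $u(z,t)=\E\psi(z\Lambda_t)$ and
\[
\chi(z,t)=z^2\partial_z^2u(z,t)=\E\bigl[(z\Lambda_t)^2\psi''(z\Lambda_t)\bigr]\ge0 .
\]
Then $\partial_tu=\chi/2$. The function $\chi$ is bounded and Lipschitz in $\log z$, and it is uniformly continuous in $t$, uniformly in $z$.

Let $\delta\le1/2$. The second derivative of $y\mapsto u(zy,t)$ is $\chi(zy,t)/y^2$. It is nonnegative everywhere, and it is at least $\chi(z,t)-C\delta$ when $|y-1|\le\delta$. Here $C$ may depend on $\psi$ and $\tau$. Hence
\[
u(zy,t)\ge u(z,t)+z\,\partial_zu(z,t)\,(y-1)+\tfrac12\bigl(\chi(z,t)-C\delta\bigr)_+H_\delta(y-1).
\]
Taking conditional expectations gives, uniformly in $z\ge0$ and $t\le\tau$,
\[
\E[u(zY^{(j)},t)\mid\text{past}]\ge u(z,t+\tau/J)-(C\delta+o(1))/J .
\]
Apply this for $j=J,\dots,1$ to obtain $\E\psi(\prod_jY^{(j)})\ge u(1,\tau)-C\delta-o(1)$. Finally let $\delta\to0$.
\end{proof}

Let $k\ge6$ and $L/\ell\to\tau>0$. Take $J=\lfloor L/r\rfloor$, so that $J\to\infty$ and $Jr/\ell\to\tau$. Since $Z\cx Z_{Jr}$, equation \eqref{eq:block} and Lemmas~\ref{lem:rate} and~\ref{lem:lind} show that every sequence of admissible measures satisfies
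\begin{equation}\label{eq:lower}
\liminf\E\psi(Z)\ge\E\psi(\Lambda_\tau)\qquad\text{for all convex Lipschitz }\psi .
\end{equation}
This is the lower bound in Theorem~\ref{thm:main}(c).

\subsection{At most five inputs}\label{app:five}

Let $\hat\Pb=Z\cdot\Pb$. One can sample from it by drawing $\gamma\sim\mu$ and then giving the variables on $\gamma$ the size-biased law, which has density $\xi$. For every event $E$,
\begin{equation}\label{eq:test}
\E\min(Z,1)\le\Pb(E)+\hat\Pb(E^c).
\end{equation}
We choose $E$ to detect the planted path, in the spirit of \cite{maze}. Under $\hat\Pb$, the sums $S_t=\sum_{j\le t}\log(\xi_{\gamma_j}/k)$ form a random walk with drift $\Phi'(1)-\log k$. Its law does not depend on the mask.

\paragraph{Case $k\le4$.}
Let $L/\ell\to\tau>1$ and put $K=n^{\tau'}$ with $1<\tau'<\tau$. Let $E$ be the event that some path along kept connections has $\prod_{l\le L}(\xi_{\gamma_l}/k)>K$. There are at most $nk^{L-1}$ such paths, so Markov's inequality gives $\Pb(E)\le n/K\to0$. The law of large numbers gives $\hat\Pb(E)\ge\hat\Pb(S_L>\log K)\to1$. By \eqref{eq:test}, $\E\min(Z,1)\to0$. This proves the second claim of Theorem~\ref{thm:main}(d).

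\paragraph{A tilted walk.}
For $k\in\{5,6\}$ write $\alpha=\alpha_k$, and extend the walk to all times. Under $\hat\Pb$ its drift is negative, and $e^{(\alpha-1)S_t}$ is a mean-one martingale. Let $\tilde\Pb$ be the law obtained by tilting with this martingale. Under $\tilde\Pb$ the drift is $\Phi'(\alpha)-\log k$, which is positive by strict convexity of $\Phi$. The steps have exponential moments near zero under both laws.

We use the following standard facts \cite{feller,lorden}. A walk with negative drift enters $(-\infty,0]$ in finite mean time. A walk with positive drift stays positive forever with positive probability, and its expected number of visits to a unit interval is bounded uniformly over intervals. If its steps have finite variance, its mean overshoot is bounded uniformly over positive levels.

\paragraph{Case $k=5$.}
For $K>1$, let $E$ be the event that some path segment along kept connections has $\prod(\xi_v/k)>K$. Fix the top neuron of the segment, and sum $\prod(\xi_v/k)^\alpha$ over all descending segments with $t$ neurons. Each segment has at most $k$ extensions, and $\E(\xi/k)^\alpha=1/k$. So this sum is a nonnegative supermartingale in $t$ with mean at most one. The maximal inequality and a union bound give $\Pb(E)\le nLK^{-\alpha}$.

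For $\hat\Pb$ we use the classical excursion estimate (compare \cite{iglehart}). Let $T$ be the first time $t\ge1$ at which $S_t\notin(0,\log K]$. Then $\hat\E T\le C$, and
\[
\hat\Pb(S_T>\log K)=\tilde\E\bigl[e^{-(\alpha-1)S_T};\,S_T>\log K\bigr]\ge cK^{1-\alpha}.
\]
Indeed, with $\tilde\Pb$-probability bounded below, the walk stays positive and overshoots $\log K$ by at most a constant. Restart the walk after each exit. By Wald's identity, the first upward exit occurs after mean time at most $CK^{\alpha-1}$. Hence $\hat\Pb(E^c)\le CK^{\alpha-1}/L$.

Take $K=Bn$ and $L=\lceil B^{\alpha-1/2}n^{\alpha-1}\rceil$ with $B>1$. Then \eqref{eq:test} gives $\E\min(Z,1)\le CB^{-1/2}$.

\subsection{Exponential decay}

Choose a large absolute constant $\tau_0$ and put $L_0=\lceil\tau_0\ell\rceil$. For all large $n$, every admissible measure on $L_0$ layers has $\E\min(Y,1)\le1/8$. For $k\le5$ this was shown in Appendix~\ref{app:five}. For $k\ge6$ it follows from \eqref{eq:lower} with $\psi(z)=-\min(z,1)$. The bound is uniform in $k$ and in the measure, because \eqref{eq:lower} holds along every sequence.

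By Cauchy--Schwarz, $(\E\sqrt Y)^2\le\E\min(Y,1)\,\E\max(Y,1)\le1/4$. Applying \eqref{eq:block} repeatedly gives $\E\sqrt Z\le2^{-\lfloor L/L_0\rfloor}$. This proves Theorem~\ref{thm:main}(a).

\section{Details on shuffled regular masks (proof of Theorem~\ref{thm:main}, second half)}

\subsection{Two second moment lemmas}

\begin{lemma}\label{lem:match}
Suppose that \eqref{eq:lower} holds, and that there are variables $0\le\tilde Z\le Z$ with $\E\tilde Z\to1$ and $\limsup\E\tilde Z^2\le e^\tau$. Then $Z\to\Lambda_\tau$ in law, and $\E\psi(Z)\to\E\psi(\Lambda_\tau)$ for every Lipschitz $\psi$.
\end{lemma}

\begin{proof}
We have $Z-\tilde Z\to0$ in $L^1$, so the sequence $Z$ is uniformly integrable. Any subsequential limit $Z_\infty$ therefore satisfies $\E(Z_\infty-a)_+\ge\E(\Lambda_\tau-a)_+$ for all $a\ge0$. On the other hand,
\[
2\int_0^\infty\E(Z_\infty-a)_+\,da=\E Z_\infty^2\le e^\tau=2\int_0^\infty\E(\Lambda_\tau-a)_+\,da .
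\]
The two continuous integrands thus coincide, and they determine the law.
\end{proof}

Draw two paths independently from $\mu$, and let $\cC$ be the set of layers in which they meet. Then $\E Z^2=\E6^{|\cC|}$.

\begin{lemma}\label{lem:second}
Let $\rho_l,e_t\ge0$ with $U=\sum_{t\ge1}e_t<1/5$. Suppose that for all $l_1>\dots>l_j$,
\[
\Pb(l_1,\dots,l_j\in\cC)\le\rho_{l_1}\prod_{i=2}^j\bigl(\rho_{l_i}+e_{l_{i-1}-l_i}\bigr).
\]
Then $\E Z^2\le\exp\bigl(5\sum_l\rho_l/(1-5U)\bigr)$.
\end{lemma}

\begin{proof}
Write $\E6^{|\cC|}=\sum_S5^{|S|}\,\Pb(S\subseteq\cC)$ and expand the products. A term is specified by the layers that contribute a factor $\rho$, together with a finite sequence of gaps following each of them. Summing freely over one such sequence gives $\sum_{i\ge0}(5U)^i$. The total is therefore at most $\prod_l(1+5\rho_l/(1-5U))$.
\end{proof}

\subsection{The collision chain}

Take a shuffled regular mask, follow the two paths downwards, and average over the permutations. In each layer, given the history and given that the paths are apart, they occupy a uniform pair of distinct neurons. Hence $\mathbf 1_{\{l\in\cC\}}$ is a two-state Markov chain. It starts in state $1$ with probability $1/n$, and
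\[
\Pb(1\to1)=\frac1k,\qquad
\Pb(0\to1)=\frac{nk(k-1)}{n(n-1)k^2}=\frac{k-1}{k(n-1)}\le\frac1n .
\]
The chain is stationary, and its second eigenvalue lies in $[0,1/k]$. So a collision is followed by one $t$ layers later with probability at most $1/n+k^{-t}$.

\paragraph{Case $k\ge7$.}
Lemma~\ref{lem:second}, with $\rho_l=1/n$ and $U=1/(k-1)$, gives $\E Z^2\le e^{L/\ell}$. We take $\tilde Z=Z$.

\paragraph{Truncation for $k\le6$.}
Call a path \emph{good} if each of its segments has $\prod(\xi_v/k)\le K$. Let $\tilde Z$ be the contribution of the good paths to $Z$. In the notation of Appendix~\ref{app:five},
\begin{equation}\label{eq:loss}
1-\E\tilde Z=\hat\Pb\Bigl(\max_{0\le i<j\le L}(S_j-S_i)>\log K\Bigr).
\end{equation}
To bound $\E\tilde Z^2$, split $\cC$ into maximal intervals, and keep only the constraint on the product over each whole interval. An interval of length $t$ then contributes the factor
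\[
\omega_t=\E\Bigl[\prod_{i\le t}\xi_i^2;\ \prod_{i\le t}(\xi_i/k)\le K\Bigr]
=k^t\,\hat\E\bigl[e^{S_t};\,S_t\le\log K\bigr].
\]
The probability that the maximal intervals are exactly a given family is at most a product of one factor per interval. For an interval of length $t$ that avoids layers $1$ and $L$, the factor is $\frac{k-1}{k(n-1)}\,k^{1-t}\,(1-\frac1k)$. For the other intervals, of which there are at most two of each length, it is at most $k^{1-t}/n$. Summing over all families and using $\prod(1+y_i)\le e^{\sum y_i}$ gives
\begin{equation}\label{eq:trunc}
\E\tilde Z^2\le\exp\Bigl[\Bigl(\frac{(k-1)^2L}{k(n-1)}+\frac{2k}n\Bigr)\Omega\Bigr],\qquad
\Omega=\sum_{t=1}^L\hat\E\bigl[e^{S_t};\,S_t\le\log K\bigr].
\end{equation}

\paragraph{Cases $k=5$ and $k=6$.}
Take $K=n$. The maximal inequality for $e^{(\alpha-1)S_t}$, applied from each starting point, bounds \eqref{eq:loss} by $Ln^{1-\alpha}$. Moreover,
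\[
\Omega\le\sum_{t\ge1}\tilde\E\bigl[e^{(2-\alpha)S_t};\,S_t\le\log n\bigr].
\]
For $k=5$, split $(-\infty,\log n]$ into unit intervals. Each has a bounded expected number of visits, so $\Omega\le Cn^{2-\alpha}$. Hence $1-\E\tilde Z\le L/\ell$ and $\E\tilde Z^2\le e^{CL/\ell}$.

For $k=6$ we have $\alpha=2$, and the drift under $\tilde\Pb$ is $h$. By Chernoff's bound, the terms with $t>(1+\varepsilon)h^{-1}\log n$ have a bounded sum for each $\varepsilon>0$. So $\Omega\le(1+o(1))h^{-1}\log n$. Hence $1-\E\tilde Z\le L/n\to0$, and \eqref{eq:trunc} gives $\limsup\E\tilde Z^2\le e^\tau$.

\paragraph{Case $k\le4$ and $\tau<1$.}
Take $K=n^{\tau'}$ with $\tau<\tau'<1$. By the law of large numbers, \eqref{eq:loss} tends to zero. Since $\Omega\le LK$ and $L=O(\log n)$, \eqref{eq:trunc} gives $\limsup\E\tilde Z^2\le1$.

\subsection{End of the proof}

The inequality
\[
\E|Z-1|\le1-\E\tilde Z+\bigl(\E\tilde Z^2-2\E\tilde Z+1\bigr)^{1/2}
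\]
now proves (b) and the first claim of (d). For $k\ge6$ and $\tau>0$, Lemma~\ref{lem:match} gives $Z\to\Lambda_\tau$ in law and $\E\psi(Z)\to\E\psi(\Lambda_\tau)$. By \eqref{eq:lower}, $\E[\psi(Z)\mid A]\ge\E\psi(\Lambda_\tau)-o(1)$ uniformly in $A$. Since its mean converges to $\E\psi(\Lambda_\tau)$, it converges to this value in $L^1$. This proves (c) and completes the proof of Theorem~\ref{thm:main}. \qed

\section{Details on structured masks}

\subsection{Butterfly and Ramanujan masks (proof of Proposition~\ref{prop:ram})}

(a) The path is uniform in every layer, and $t$ steps resample $\min(t,m)$ letters. A collision is therefore followed by one $t$ layers later with probability $\max(k^{-t},1/n)$. Lemma~\ref{lem:second} gives $\E Z^2\le e^{L/\ell}$. Now apply \eqref{eq:lower} and Lemma~\ref{lem:match}.

(b) Let $P$ be the walk matrix. A collision is followed by one $t$ layers later with probability $P^{2t}(v,v)=1/n+e_t$, where $0\le e_t\le(1-c)^{2t}$. For fixed $t$, the girth assumption makes $e_t$ converge to the return probability at time $2t$ on the $k$-regular tree. These return probabilities sum over $t\ge1$ to $U_\infty=1/(k-2)$. By dominated convergence, $U\to U_\infty$. Since
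\[
\frac5{1-5U_\infty}=\frac{5(k-2)}{k-7}=\frac n{\ell_{k-1}(n)},
\]
Lemma~\ref{lem:second} gives $\limsup\E Z^2\le e^\tau$.

It remains to prove \eqref{eq:lower} for this $\tau$. Split the first $Jr$ layers into $J=\lfloor L/r\rfloor$ blocks. In each block, relabel the variables $\xi$ by an independent uniform automorphism of the graph. This does not change the law of $Z_{Jr}$. By transitivity and the Markov property, the relabelled path segments are independent stationary walks. Averaging over the automorphisms gives $Z\cx\prod_jY^{(j)}$, where the $Y^{(j)}$ are independent partition functions of the stationary walk on $r$ layers.

In such a block, $m_v=X_v/n$. For $v$ in layer $t+1$, the variable $X_v$ is the partition function of $t$ steps of the walk. It increases with $t$ in convex order, and $\E X_v^4\le(\E\xi^4)^t$. Also
\[
\E X_v^2=\sum_{j\ge0}5^j\sum_{\substack{t_1,\dots,t_j\ge1\\ t_1+\dots+t_j\le t}}\ \prod_{i=1}^jP^{2t_i}(v,v),
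\]
which tends to $1/(1-5U_\infty)$ as $n\to\infty$ and then $t\to\infty$. As in the case $k\ge7$ of Lemma~\ref{lem:rate}, Lemma~\ref{lem:huber} gives $\E H_\delta(Y^{(j)}-1)\ge(1-o(1))\,r/\ell_{k-1}(n)$. Lemmas~\ref{lem:lind} and~\ref{lem:match} finish the proof. \qed

\subsection{Graphon structure (proof of Proposition~\ref{prop:graphon})}

Write $A$ for the hidden variance matrix, $\pi_v=\mu(\gamma_l=v)$ for $v\in V_l$, and $\rho_l=\sum_{v\in V_l}\pi_v^2$. Then $\pi_v$ is proportional to $(A^{l-1}\mathbf 1)_v\,((A^\top)^{L-l}\mathbf 1)_v$. Since $\cW$ is bounded above and below, all $\pi_v$ and all transition probabilities of $\mu$ lie in $[c/n,C/n]$.

By Birkhoff's theorem \cite{birkhoff}, a positive matrix contracts Hilbert's projective metric by a factor less than one that can be bounded using only the ratio of its extreme entries. For fixed $t$, convergence of Riemann sums shows that $A^t$ maps $(\varphi(i/n))_i$ to a multiple of itself, up to relative error $o(1)$. The same holds for $A^\top$ and $\varphi^*$. Together these facts give $n\pi_v=\varphi(v/n)\varphi^*(v/n)+o(1)$, uniformly over layers whose distance from both ends tends to infinity. Thus $5\sum_l\rho_l\to\tau$.

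By Doeblin's coupling, the law of the path $t$ steps below any neuron is within $2(1-c)^t$ of $\pi$ in $\ell^1$. Both laws are bounded by $C/n$. So Lemma~\ref{lem:second} applies with $e_t=C(1-c)^t/n$, and $\limsup\E Z^2\le e^\tau$.

Put $Z'=\prod_l\sum_{v\in V_l}\pi_v\xi_v$. Then $\E Z'^2=\prod_l(1+5\rho_l)\to e^\tau$. By Jensen's inequality,
\[
\E ZZ'=\sum_\gamma\mu(\gamma)\prod_l(1+5\pi_{\gamma_l})\ge\exp\Bigl(\sum_v\pi_v\log(1+5\pi_v)\Bigr)\to e^\tau .
\]
Hence $Z-Z'\to0$ in $L^2$. Finally, $Z'=\prod_l(1+\Delta_l)$ with independent centred $\Delta_l$ such that $\sum_l\E\Delta_l^2\to\tau$ and $\sum_l\E\Delta_l^4=O(1/n)$. Expanding the logarithm and applying Lyapunov's central limit theorem gives $Z'\to\Lambda_\tau$ in law. \qed

\section{Details on training dynamics (proof of Theorem~\ref{thm:train})}

We need a stability bound relative to the size of the gradient, however small that is. The proof uses an elementary multi-affine version of the derivative bounds for Gaussian polynomials in \cite{km}.

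\begin{lemma}\label{lem:stab}
Let $B=Ns^4/\varepsilon$. For any mask, with probability at least $1-\varepsilon$, each $f(x_a;w_0+\Delta)$ is a polynomial in $\Delta$ on the ball $|\Delta|\le1/(2B)$, and on this ball
\[
|\nabla f(x_a;w_0+\Delta)-\nabla f(x_a;w_0)|\le2B|\Delta|\,|\nabla f(x_a;w_0)| .
\]
\end{lemma}

\begin{proof}
Fix one input, use the coupling of Appendix~\ref{app:law}, and condition on the bits. All tensor norms are Frobenius norms. As a function of one weight $w'_e$, the tensor $\nabla^jp_v$ has the form $R+w'_eS$, and $\|R+w'_eS\|\ge|w'_e-t_0|\,\|S\|$ for some $t_0$ independent of $w'_e$. With $B_0=Ns^3/\varepsilon$, the bound on the Gaussian density gives
\[
\Pb\bigl(\|\partial_e\nabla^jp_v\|>B_0\|\nabla^jp_v\|\bigr)\le1/B_0 .
\]
There are at most $s$ weights $e$, at most $s$ nonzero polynomials $p_v$, and at most $s$ orders $0\le j\le L$. So with probability at least $1-\varepsilon/N$, we have $\|\nabla^{j+1}p_v\|\le B\|\nabla^jp_v\|$ at $w'$ for all $v$ and $j$.

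Taylor's formula then bounds the relative changes of both $p_v$ and $\nabla p_v$ by $e^{B|\Delta|}-1$. On the ball, this is less than $1$ and at most $2B|\Delta|$. Thus no sign changes, and \eqref{eq:poly} applies. A union bound over the inputs completes the proof.
\end{proof}

Let $\mathbf J(w)$ be the matrix with rows $\nabla f(x_a;w)$, and let $\mathbf J_0=\mathbf J(w_0)$. Write $\Theta=\mathbf J_0\mathbf J_0^\top$ and $\mathbf r_t=F(w_t)-y$. Then $|\mathbf r_0|=1$ and $w_{t+1}=w_t-\eta\beta\,\mathbf J(w_t)^\top\mathbf r_t$. We work on the event of Lemma~\ref{lem:stab}.

\paragraph{Part (a).}
Let $G=(x_a\cdot x_b/d)_{a,b}$, which has unit diagonal. For $v\in V_1$, let $D_v$ be the diagonal matrix with entries $\partial f(x_a)/\partial z_v$. Then
\[
\Theta\succeq\Theta^{(1)}=\sum_vD_vGD_v\succeq\lambda\sum_vD_v^2=\lambda\operatorname{diag}\Theta^{(1)} .
\]
By Proposition~\ref{prop:law} and Theorem~\ref{thm:main}(b), $\Theta\succeq(\lambda/2)I$ with probability $1-o(1)$. By Markov's inequality, $\operatorname{tr}\Theta\le K$ with probability at least $1-\varepsilon$.

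On the ball of radius $R=\lambda/(24BK)$ about $w_0$, we have $\|\mathbf J(w)-\mathbf J_0\|\le2BR\sqrt K\le\sqrt K$. If $w_t$ and $w_{t+1}$ lie in this ball, then
\[
\mathbf r_{t+1}=\bigl(I-K^{-1}\bar{\mathbf J}\,\mathbf J(w_t)^\top\bigr)\mathbf r_t,
\]
where $\bar{\mathbf J}$ is the average of $\mathbf J$ on the segment joining them. Since $\|\bar{\mathbf J}\,\mathbf J(w_t)^\top-\Theta\|\le6BRK=\lambda/4$, we get $|\mathbf r_{t+1}|\le(1-\lambda/(4K))|\mathbf r_t|$. The total displacement is then at most
\[
2\eta\beta\sqrt K\cdot\frac{4K}\lambda=\frac{8\sqrt K}{\beta\lambda}\le R .
\]
By induction, the iterates never leave the ball, and the claim follows.

\paragraph{Part (b).}
By Proposition~\ref{prop:law} and Theorem~\ref{thm:main}(a),
\[
\E\|\mathbf J_0\|_F\le\sum_{a,l}\E\,\Theta^{(l)}(x_a,x_a)^{1/2}\le2Ns\,e^{-cL/\ell}.
\]
So $\|\mathbf J_0\|_F\le\zeta:=2Ns\,e^{-cL/\ell}/\varepsilon$ with probability at least $1-\varepsilon$. The hypothesis gives $\beta\zeta\le\varepsilon$ and $4\eta\beta\zeta T\le1/(2B)$.

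On the ball of radius $1/(2B)$ we have $\|\mathbf J(w)\|\le2\zeta$, and hence $|F(w)|\le\beta\zeta\le\varepsilon$. Each step taken from this ball has length at most $4\eta\beta\zeta$. The first $T$ steps therefore stay in the ball, and $|F(w_t)-y|\ge1-\varepsilon$ for all $t\le T$. \qed

\end{document}
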